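\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dl}{\partial\ell}

\title{A Short Proof of Omniprediction From Smooth Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT26} proved that a smoothly calibrated predictor, once perturbed by uniform noise, has low regret for every bounded proper loss. The benchmark may be any nearby predictor, perturbed in the same way and then post-processed. We give a shorter, self-contained proof.
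\begin{itemize}
\item We derive the theorem, with explicit constants, by averaging one pointwise inequality over an arbitrary coupling of the two predictors. The proof resamples no labels and needs no structural result about optimal transport.
\item The same inequality gives their second omniprediction theorem, for calibrated benchmarks, because one of its terms then has mean zero. This replaces a separate argument that used the V-shaped basis for proper losses and the equivalence of smooth calibration with the lower distance to calibration.
\end{itemize}
\end{abstract}

\section{Introduction}

In binary classification, a predictor reports a probability $\p\in[0,1]$ for a label $\y\in\zo$, and it is \emph{calibrated} if $\E[\y|\p]=\p$. A decision maker can take calibrated predictions at face value, since no post-processing improves them under any proper loss \cite{FV98}. A guarantee that holds for a whole family of losses at once is called \emph{omniprediction} \cite{omni}.

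\emph{Smooth calibration} \cite{KF08} asks only that the residual $\y-\p$ be nearly uncorrelated with Lipschitz functions of $\p$. This does not suffice for omniprediction, because a proper loss can jump when the prediction crosses a threshold. The main theorem of \cite{GSTT26} says that noise restores the guarantee. In this paper we prove that theorem directly from the definitions.

\subsection{Preliminaries}

We use the terminology of \cite{GSTT26}. All functions are assumed measurable.

\begin{definition}[PLDs and Smooth Calibration]
A \emph{prediction-label distribution (PLD)} is a distribution $\mu$ on $[0,1]\times\zo$. Its \emph{smooth calibration error} is
\[
\smCE(\mu)=\sup_{\psi\in\Lip}\ \E_{(\p,\y)\sim\mu}[\psi(\p)(\y-\p)],
\]
where $\Lip$ consists of the $1$-Lipschitz functions $[0,1]\to[-1,1]$. The \emph{earth mover's distance} $W(\mu,\nu)$ is the infimum of $\E[|\p-\q|+|\y-\y'|]$ over couplings of $(\p,\y)\sim\mu$ with $(\q,\y')\sim\nu$.
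\end{definition}

\begin{definition}[Bounded Proper Losses]
For $\ell:[0,1]\times\zo\to[-1,1]$, let $\dl(a)=\ell(a,1)-\ell(a,0)\in[-2,2]$. For $t\in[0,1]$, write
\[
\ell(a,t)=\ell(a,0)+t\,\dl(a)
\]
for the expected loss of the report $a$ on a label with mean $t$. The loss is \emph{proper} if $\ell(t,t)\le\ell(a,t)$ for all $a,t\in[0,1]$. The set of these losses is $\mL$.
\end{definition}

Throughout, $\sigma\in(0,1]$, and $\z$ is uniform on $[-\sigma,\sigma]$ and independent of all predictions and labels. We write $[s]_0^1$ for the point of $[0,1]$ nearest to $s$, and $p_z=[p+z]_0^1$. Thus $|p_z-p|\le|z|$ for $p\in[0,1]$, and $\E|\z|=\sigma/2$. Given $\ell\in\mL$ and a post-processing $\kappa:[0,1]\to[0,1]$, the \emph{regret} of $\mu$ against $\nu$ is
\[
\Reg(\mu,\nu)=\E_{(\p,\y)\sim\mu,\,\z}[\ell(\p_\z,\y)]-\E_{(\q,\y')\sim\nu,\,\z}[\ell(\kappa(\q_\z),\y')].
\]

\subsection{Prior Work}

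\subsubsection{Omniprediction From Smooth Calibration}

B{\l}asiok and Nakkiran \cite{BN24} showed that reflected Gaussian noise turns small smooth calibration error into small expected calibration error, which bounds the regret against post-processings \cite{KLST23}. Hartline, Wu and Yang \cite{HWY25} showed that a noisy predictor competes with all nearby calibrated predictors. These two kinds of benchmark were combined in \cite{GSTT26}, whose Theorems 2.1 and 2.3 read as follows.\footnote{Statement numbers refer to the arXiv version. A footnote there observes that the first bound does not require equal label marginals.}

\begin{theorem}[\cite{GSTT26}]\label{thm:source}
Let $\mu,\nu$ be PLDs with the same label marginal, and let $\ell\in\mL$, $\kappa:[0,1]\to[0,1]$ and $\sigma\in(0,1]$.
\begin{enumerate}
\item[(a)] $\Reg(\mu,\nu)\le O\bigl(\sigma+(\smCE(\mu)+W(\mu,\nu))/\sigma\bigr)$.
\item[(b)] If $\nu$ is calibrated, then $\E_{\mu,\z}[\ell(\p_\z,\y)]-\E_\nu[\ell(\q,\y')]\le O\bigl(\sigma+\smCE(\mu)/\sigma+W(\mu,\nu)\bigr)$.
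\end{enumerate}
\end{theorem}

Part (a) is their main theorem, and theirs is the only proof of it that we know. It is a hybrid argument. The true label is replaced by one drawn with mean $\p$, and then by one drawn with mean $\p_\z$. Properness is applied, and both replacements are undone. Finally $\p$ is exchanged for $\q$ inside the loss. That step invokes a transport lemma (their Lemma 2.8), which reroutes mass to show that $W$ can be computed from couplings with $\y=\y'$.

Their proof of (b) uses (a) and two further lemmas about calibrated predictors. It also relies on the decomposition of proper losses into V-shaped losses \cite{KLST23}, and on the theorem of \cite{BGHN23} that some calibrated PLD lies within $O(\smCE(\mu))$ of $\mu$.

\subsubsection{Techniques We Borrow}

Bounding regret by correlations between $\dl$ and residuals is the loss outcome indistinguishability method of \cite{lossOI}, also used in \cite{GSTT25,GSTT26}. The idea that randomization makes bounded tests Lipschitz goes back to \cite{KF08}. The form we need, Lemma~\ref{lem:window}, is a step in \cite[Lemmas 3.2 and 3.3]{GSTT26}. Rivkin, Okoroafor and Kim \cite{ROK26}, working on multi-class omniprediction, replace the noisy prediction by the original one inside the residual, as we do. The continuity of $\smCE$ in \eqref{eq:cont} is a known calculation; compare \cite{BGHN23} and the easy half of \cite[Lemma 2.5]{GSTT26}. We reprove everything we use. In related work, Feng, Qian and Tang \cite{FQT25} compare two possibly miscalibrated predictors over all decision tasks through a relaxed earth mover's distance.

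\subsection{Our Results}

\begin{itemize}
\item We prove both parts of Theorem~\ref{thm:source} from one inequality, for arbitrary label marginals and with explicit constants.
\item Along the way we obtain a symmetric bound, in which each predictor is charged for its own calibration error and $W$ is not divided by $\sigma$. Three of its four constants are optimal.
\end{itemize}

Up to constants, and for equal label marginals, the symmetric bound could also be assembled from both parts of Theorem~\ref{thm:source}, by passing through a calibrated PLD near $\nu$. Our contribution is to prove it first and directly, which makes the transport lemma and the separate argument for (b) unnecessary.

\section{Technical Overview}

Here is the main theorem in the form we prove.

\begin{theorem}\label{thm:main}
For all PLDs $\mu,\nu$, all $\ell\in\mL$, all $\kappa:[0,1]\to[0,1]$ and all $\sigma\in(0,1]$,
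\begin{align}
\Reg(\mu,\nu)&\le 2\sigma+\frac{2\,\smCE(\mu)+2\,\smCE(\nu)}{\sigma}+2\,W(\mu,\nu)\label{eq:sym}\\
&\le 2\sigma+\frac{4\,\smCE(\mu)+6\,W(\mu,\nu)}{\sigma}.\label{eq:main}
\end{align}
\end{theorem}

A calibrated benchmark needs no noise.

\begin{theorem}\label{thm:cal}
In the setting of Theorem~\ref{thm:main}, if $\nu$ is calibrated, then
\[
\E_{(\p,\y)\sim\mu,\,\z}[\ell(\p_\z,\y)]-\E_{(\q,\y')\sim\nu}[\ell(\kappa(\q),\y')]
\le 2\sigma+\frac{2\,\smCE(\mu)}{\sigma}+2\,W(\mu,\nu).
\]
\end{theorem}

Bound \eqref{eq:main} gives Theorem~\ref{thm:source}(a), and Theorem~\ref{thm:cal} with $\kappa$ the identity gives Theorem~\ref{thm:source}(b).

The idea is that a loss may be discontinuous in its first argument, but is always $2$-Lipschitz in its second. We therefore keep both reports fixed, namely $\p_\z$ and the benchmark's report $\ba$, and move only the second argument:
\[
\ell(\p_\z,\y)\approx\ell(\p_\z,\p)\approx\ell(\p_\z,\p_\z)\ \le\ \ell(\ba,\p_\z)\approx\ell(\ba,\q)\approx\ell(\ba,\y').
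\]
The middle step is properness. The two steps beside it hold pointwise, because $\p$, $\p_\z$ and $\q$ are close. The outer steps hold on average, one by smooth calibration of $\mu$ and the other by that of $\nu$. Each label is compared only with its own prediction, so it does not matter how the labels are coupled.

\section{Omniprediction From One Inequality}

We need one lemma.

\begin{lemma}\label{lem:window}
If $(\p,\y)\sim\mu$ and $f:[0,1]\to[-2,2]$, then $\E[f(\p_\z)(\y-\p)]\le 2\,\smCE(\mu)/\sigma$.
\end{lemma}

\begin{proof}
Let
\[
\psi(p)=\frac{\sigma}{2}\,\E[f(p_\z)]=\frac14\int_{p-\sigma}^{p+\sigma}f\bigl([s]_0^1\bigr)\,ds.
\]
Shifting $p$ by $\delta$ changes the domain of integration on a set of length at most $2|\delta|$, so it changes $\psi$ by at most $|\delta|$. Also $|\psi|\le\sigma\le1$, so $\psi\in\Lip$. Since $\z$ is independent of $(\p,\y)$, the expectation in the lemma equals $(2/\sigma)\E[\psi(\p)(\y-\p)]$.
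\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take any coupling of $(\p,\y)\sim\mu$ with $(\q,\y')\sim\nu$. For any report $\ba\in[0,1]$, expand both losses in their second argument around $\p_\z$. Since $\ell(\p_\z,\p_\z)\le\ell(\ba,\p_\z)$, we have pointwise
\begin{align}
\ell(\p_\z,\y)-\ell(\ba,\y')
&\le\dl(\p_\z)(\y-\p_\z)-\dl(\ba)(\y'-\p_\z)\notag\\
&\le\dl(\p_\z)(\y-\p)-\dl(\ba)(\y'-\q)+4|\z|+2|\p-\q|.\label{eq:key}
\end{align}
The second line uses $|\dl|\le2$, $|\p_\z-\p|\le|\z|$ and $|\p_\z-\q|\le|\z|+|\p-\q|$.

Set $\ba=\kappa(\q_\z)$ and take expectations. Apply Lemma~\ref{lem:window} to $\mu$ with $f=\dl$, and to $\nu$ with $f=-\dl\circ\kappa$. This gives
\[
\Reg(\mu,\nu)\le\frac{2\,\smCE(\mu)}{\sigma}+\frac{2\,\smCE(\nu)}{\sigma}+2\sigma+2\E|\p-\q|,
\]
and the infimum over couplings yields \eqref{eq:sym}.

For \eqref{eq:main}, note that every $\psi\in\Lip$ satisfies
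\begin{align*}
\psi(\q)(\y'-\q)-\psi(\p)(\y-\p)
&=\bigl(\psi(\q)-\psi(\p)\bigr)(\y'-\q)+\psi(\p)(\y'-\y+\p-\q)\\
&\le2|\p-\q|+|\y-\y'|.
\end{align*}
Taking expectations, then the infimum over couplings and the supremum over $\psi$, we get
\begin{equation}\label{eq:cont}
\smCE(\nu)\le\smCE(\mu)+2\,W(\mu,\nu).
\end{equation}
Substituting this into \eqref{eq:sym} and using $\sigma\le1$ gives \eqref{eq:main}.
\end{proof}

\subsection{Calibrated Benchmarks}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Set $\ba=\kappa(\q)$ in \eqref{eq:key}. The term $\dl(\kappa(\q))(\y'-\q)$ has mean zero because $\E[\y'|\q]=\q$. The other three terms are bounded as before.
\end{proof}

When $\nu$ is calibrated, \eqref{eq:cont} with $\mu$ and $\nu$ exchanged gives $\smCE(\mu)\le2W(\mu,\nu)$. The bound of Theorem~\ref{thm:cal} is then at most $2\sigma+6W(\mu,\nu)/\sigma$. This recovers the guarantee of \cite{HWY25}, in the uniform-noise form stated in \cite[Theorem 1.7]{GSTT26}.

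\subsection{Tightness of the Constants}

The proofs above do not depend on this subsection. The orders of the terms in \eqref{eq:main} were shown to be necessary in \cite[Section 3.3]{GSTT26}. The two-point examples used there also determine three of the constants in \eqref{eq:sym}.

\begin{theorem}
Suppose that constants $A,B,C,D$ satisfy
\[
\Reg(\mu,\nu)\le A\sigma+\frac{B\,\smCE(\mu)+C\,\smCE(\nu)}{\sigma}+D\,W(\mu,\nu)
\]
for all $\mu,\nu,\ell,\kappa,\sigma$ as in Theorem~\ref{thm:main}. Then $B,C,D\ge2$.
\end{theorem}

\begin{proof}
Let $\sigma<1/2$ and let $\kappa$ be the identity. Let $\ell(a,y)$ be $-1$ if $y=\mathbf{1}[a\ge1/2]$ and $1$ otherwise. This loss is proper. For $|e|\le1/2$, let $\mu_e$ be the PLD with $\y$ uniform and $\p=1/2+e(2\y-1)$. Then $W(\mu_0,\mu_e)=|e|$, and
\[
\smCE(\mu_e)=\Bigl(\frac12-e\Bigr)\sup_{\psi\in\Lip}\frac{\psi(1/2+e)-\psi(1/2-e)}{2}=|e|\Bigl(\frac12-e\Bigr).
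\]
The expected loss $\E[\ell(\p_\z,\y)]$ is $1$ under $\mu_{-\sigma}$, is $0$ under $\mu_0$, and is $-1$ under both $\mu_\sigma$ and $\mu_{1/2}$. So each of the pairs $(\mu_{-\sigma},\mu_0)$, $(\mu_0,\mu_\sigma)$ and $(\mu_0,\mu_{1/2})$ has regret $1$. They give, respectively,
\[
1\le(A+D)\sigma+B\Bigl(\frac12+\sigma\Bigr),\qquad
1\le(A+D)\sigma+C\Bigl(\frac12-\sigma\Bigr),\qquad
1\le A\sigma+\frac D2.
\]
Letting $\sigma\to0$ proves the claim.
\end{proof}

We do not claim that the coefficient of $\sigma$, or the constant $6$ in \eqref{eq:main}, is optimal.

\end{document}
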